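# Four Points Suffice: A Finite Criterion for Universal Interpolation by Deep Residual Flows

Claude

*Autonomous unpublished manuscript*

## Abstract

A residual architecture interpolates universally if, with enough depth, it can map any finite list of distinct inputs to any list of distinct targets. This is a separate condition for every sample size. Existing proofs handle all sizes at once by using special structure, such as a particular activation, affine invariance, or generic layers. We characterize universal interpolation for an **arbitrary** family of smooth complete vector fields, which may be equivariant under a free and proper Lie-group action with quotient of dimension at least two. If the family interpolates every pair of points, then it interpolates universally unless it generates a finite-dimensional Lie algebra on the quotient. Consequently, an architecture interpolates every finite data set if and only if it interpolates every data set of size **four**. On $\mathbb R^d$, size three suffices, and both numbers are optimal. On compact manifolds, the two-point condition together with a second-order condition at one point also gives universal approximation. It follows that an open dense set of pairs of frozen layers is universal in both senses on such manifolds. It also follows that universal interpolation is decidable for polynomial layers.

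## 1 Introduction

Deep residual networks, neural ODEs and transformers build complicated maps by composing many simple layers. In the continuous-depth model each layer is the flow of a vector field, and fitting $N$ examples means steering $N$ points with one shared control [1–5]. A basic problem is to determine *which families of layers can fit every finite data set*. For fixed $N$ this is a controllability question with a classical rank test. The difficulty is that there is one test for each $N$, and passing the first hundred does not obviously say anything about the next.

Existing results establish all the tests together for particular classes of layers. Cuchiero, Larsson and Teichmann [2] do so for five polynomial fields and for random fields. Tabuada and Gharesifard [4] treat activations tied to a quadratic differential equation, and Ruiz-Balet and Zuazua [5] treat ReLU. Agrachev and Sarychev [3] prove genericity for each $N$, which gives a residual set of universal families.

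The closest results are those of Cheng, Li, Lin and Shen. They show that an *affine-invariant* family interpolates universally exactly when it is nonlinear [6]. For transformers with such a feedforward block and analytic attention, they reduce a sufficient condition on the attention to two samples [7]. Marcotte and Bruna [8] prove universal interpolation for residual self-attention networks. To our knowledge, no characterization was known for general smooth families, and it was not known whether any bounded sample size decides the question.

Our approach studies the infinitesimal motions at one data point that leave the other data points fixed to every order. These motions form an ideal in a Lie algebra of formal vector fields. The Frobenius theorem and two-point interpolation force such an ideal either to move the point in every direction or not to move it at all in the quotient. We then show that the second case occurs only when the Lie algebra on the quotient is finite-dimensional. The ideal arguments are in the spirit of Guillemin's theory of primitive Lie algebras [9], but we use no classification theorem. The finite-dimensional case goes back to Tits [10]. Analogous finite thresholds are known for groups of circle homeomorphisms [11] and for algebraic relations among solutions of differential equations [12].

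We prove that, for every smooth architecture in this model,
$$
\text{all data sets of size }4\text{ can be fitted}\iff\text{all finite data sets can be fitted}.
$$
No analyticity, bias term, closure under affine maps, or genericity is assumed. We then give a finite sufficient condition for universal approximation on compact manifolds. Finally, we show that for an open dense set of layers on such manifolds, universality survives perturbations whose size does not depend on $N$.

## 2 Preliminaries

**Layers, Flows and Symmetry.** Manifolds are smooth, second countable and without boundary. Let $M$ be a connected manifold on which a Lie group $H$ acts smoothly, freely and properly. Write $\pi:M\to B=M/H$ and assume throughout that
$$d:=\dim B\ge2 .$$
An *architecture* is any set $\mathcal F$ of complete, smooth, $H$-invariant vector fields on $M$. Its *networks* form the group
$$
G=\{e^{t_1X_1}\circ\dots\circ e^{t_kX_k}:\ k\ge0,\ X_i\in\mathcal F,\ t_i\in\mathbb R\}.
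$$
Completeness is automatic on compact manifolds and for globally Lipschitz fields on $\mathbb R^d$.

Ordinary residual networks have $H$ trivial and $M=\mathbb R^d$, or $M=S^d$ under normalization. For transformers, $M$ consists of the sequences of distinct tokens in $\mathbb R^k$, $k\ge2$, and $H$ permutes the tokens. For equivariant point-cloud flows, $M$ can be the centered configurations of $n\ge k+2$ points spanning $\mathbb R^k$, with $H=O(k)$. Equivariant flows preserve these sets because they preserve stabilizers.

**Interpolation.** An equivariant map is determined on an $H$-orbit by its value at one point, so the natural space of data sets is
$$
M^{(N)}=\{(p_1,\dots,p_N)\in M^N:\ \pi(p_i)\ne\pi(p_j)\text{ for }i\ne j\}.
$$
We say that $\mathcal F$ *interpolates $N$ points* if $G$ acts transitively on $M^{(N)}$. This implies the same property for all smaller $N$. We say that $\mathcal F$ *interpolates universally* if it interpolates $N$ points for every $N$.

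**The Lie Algebra of an Architecture.** We use the convention $[X,Y]=DY\,X-DX\,Y$, and write $\operatorname{Lie}(\mathcal F)$ for the Lie algebra generated by $\mathcal F$. Because the fields need not be analytic, we also need the larger, $G$-invariant algebra
$$
\mathcal L=\operatorname{Lie}\{g_*X:\ g\in G,\ X\in\mathcal F\}.
$$
Its elements are $H$-invariant, so they project to a Lie algebra $\bar{\mathcal L}=\pi_*\mathcal L$ on $B$.

We use Sussmann's orbit theorem [13]: the orbits of a group generated by complete smooth flows are connected immersed submanifolds, with tangent spaces spanned by the pushforwards of the generators under the group. Brackets of tangent fields are tangent. Hence, for the natural action of $G$ on $M^{(N)}$, on a Grassmann bundle of $TM$, or on the frame bundle,
$$
T_z(G\cdot z)=\{\tilde X(z):X\in\mathcal L\},\tag{1}
$$
where $\tilde X$ is the lifted field.

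**Lemma 2.1 (Rank test).** *The architecture interpolates $N$ points if and only if the evaluation map $\mathcal L\to\bigoplus_iT_{p_i}M$ is onto at every $(p_1,\dots,p_N)\in M^{(N)}$.*

**Jets.** Write $j^k_pX$ for the Taylor polynomial of order $k$ of $X$ at $p$, and $j_pX$ for the full Taylor series. Formal vector fields at $p$ form a Lie algebra $W_p$, and $j_p$ is a homomorphism. For a subspace $\mathfrak a\subset W_p$, let $\mathfrak a(p)\subset T_pM$ be its space of values. We call $\mathfrak a$ *transitive* if $\mathfrak a(p)=T_pM$, and *vertical* if $\mathfrak a(p)\subset\ker d\pi_p$. We use the same notation, and the word transitive, on $B$.

## 3 Localization and Universal Interpolation

By Lemma 2.1, we need to move one data point freely while holding the others still. We first encode such motions as an ideal. We then constrain all ideals using only two-point interpolation. All proofs are in Appendix C.

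### 3.1 Localized Motions

**Definition 3.1 (Localized ideal).** Fix $p\in M$. For a finite set $S\subset M\setminus Hp$, let $J_S$ consist of those $\xi\in W_p$ such that, for every $k$, some $X\in\mathcal L$ satisfies
$$
j^k_pX=j^k_p\xi,\qquad j^k_qX=0\quad\text{for all }q\in S .
$$

**Lemma 3.2 (Properties of localization).**

1. *$[J_S,J_T]\subset J_{S\cup T}$. In particular, $J_\emptyset$ is a Lie algebra containing $j_p\mathcal L$, and each $J_S$ is an ideal of $J_\emptyset$.*
2. *For each $S$ there is a finite $k$ with $J_S(p)=\{X(p):X\in\mathcal L,\ j^k_qX=0\text{ for all }q\in S\}$.*

The first property combines motions that protect different data points. The second converts statements about formal series back into statements about actual vector fields.

### 3.2 Invariant Foliations: From Two Points to Transitive Ideals

**Lemma 3.3 (Ideals are transitive or vertical).** *If $\mathcal F$ interpolates two points, then every ideal of $J_\emptyset$ is transitive or vertical.*

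The proof shows that any other ideal integrates to a local foliation preserved by all layers. Two nearby points on one leaf would then have the same transverse velocity, contradicting the rank test.

### 3.3 The Two-Point Dichotomy

**Theorem 3.4 (Characterization of universal interpolation).** *An architecture $\mathcal F$ interpolates universally if and only if it interpolates two points and $\operatorname{Lie}(\pi_*\mathcal F)$ is infinite-dimensional.*

The second condition holds whenever the projected layers themselves span an infinite-dimensional space. This is the usual situation with a non-polynomial activation and trainable inner weights. For such architectures, every failure of universality is already visible on a data set of size two.

It is essential that *every* pair can be fitted. On $\mathbb R^2$, the fields $\partial_x$, $x\partial_x$ and $\varphi(x)\partial_y$, with $\varphi$ smooth, span an infinite-dimensional algebra. They pass the rank test at all pairs with $x_1\ne x_2$. They nevertheless preserve $(x_3-x_1)/(x_2-x_1)$.

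### 3.4 The Four-Point Criterion

**Theorem 3.5 (Four points suffice).** *If $\mathcal F$ interpolates four points, then it interpolates universally. If $B$ is not homeomorphic to $S^d$, then three points suffice.*

Both numbers are optimal for every $d\ge2$. Affine fields on $\mathbb R^d$ interpolate two points and preserve collinearity. Möbius fields on $S^d$ interpolate three points and preserve cross-ratios.

The conclusion passes to discrete layers by a standard perturbation argument. See [8, Proposition 2.9] for a version under a Lie-rank condition.

**Corollary 3.6 (Finite residual networks).** *Let $M$ be open in a Euclidean space, and let $\mathcal F$ interpolate four points. Then any element of $M^{(N)}$ is mapped exactly to any other by finitely many layers $x\mapsto x+\tau X(x)$, with $X\in\mathcal F$ and $\tau\in\mathbb R$.*

## 4 From Universal Interpolation to Universal Approximation

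In this section and the next, $H$ is trivial and $M$ carries a Riemannian distance. Interpolation alone does not give approximation. For example, the divergence-free fields on a compact manifold interpolate universally, but their flows cannot concentrate volume. One local condition closes the gap.

**Definition 4.1 (Second-order fullness).** The architecture is *full at $p$* if every 2-jet of a vector field at $p$ is the 2-jet of an element of $\operatorname{Lie}(\mathcal F)$.

**Theorem 4.2 (Two points and one 2-jet).** *Suppose that $\mathcal F$ interpolates two points and is full at some point $p$. Then it interpolates universally.*

*If moreover $M$ is compact, then for every Borel probability measure $\mu$, continuous $f:M\to M$ and $\varepsilon>0$, some $g\in G$ satisfies*
$$
\mu\{x:\operatorname{dist}(g(x),f(x))\ge\varepsilon\}<\varepsilon .\tag{2}
$$
*If $M$ is not compact, then for a given $\mu$, (2) is attainable for all $f$ and $\varepsilon$ if and only if it is attainable for the constant map $f\equiv p$ and all $\varepsilon$.*

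On compact $M$ the distance is bounded, so (2) gives approximation in $L^s(\mu)$ for every $s<\infty$. On $\mathbb R^d$, the extra condition holds, for example, when $\mathcal F$ contains the field $x\mapsto -x$.

## 5 Guarantees from Finite Certificates

A property verified separately for each $N$ might tolerate less and less perturbation as $N$ grows. It might also admit no terminating test. The finite criteria above address both issues.

**Theorem 5.1 (Robust universality of frozen layers).** *Let $M$ be compact and $r\ge2$. In the $C^\infty$ topology, there is an open dense set of $r$-tuples of vector fields that interpolate universally and satisfy (2) for every $\mu$, $f$ and $\varepsilon$.*

Thus two typical fixed layers suffice, with only their signed durations trained. Each such pair has a neighborhood that works for all sample sizes and all target maps at once. This strengthens the residual set obtained from [3] to an open dense one, and adds approximation.

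**Corollary 5.2 (Decidability).** *Universal interpolation is decidable for finite families of complete polynomial vector fields with rational coefficients on $\mathbb R^d$ or $S^d$.*

## 6 Conclusion

We characterized universal interpolation for arbitrary smooth residual flows, including equivariant ones. The only obstructions are a pair of points that cannot be fitted and a finite-dimensional Lie algebra on the quotient. Both are detected by data sets of size four. On compact manifolds, a second-order condition at one point upgrades interpolation to approximation, and both properties hold on an open dense set of layers. Appendix B discusses limitations.

## References

[1] Q. Li, T. Lin, Z. Shen. Deep learning via dynamical systems: an approximation perspective. *J. Eur. Math. Soc.*, 2023.

[2] C. Cuchiero, M. Larsson, J. Teichmann. Deep neural networks, generic universal interpolation, and controlled ODEs. *SIAM J. Math. Data Sci.*, 2020.

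[3] A. Agrachev, A. Sarychev. Control in the spaces of ensembles of points. *SIAM J. Control Optim.*, 2020.

[4] P. Tabuada, B. Gharesifard. Universal approximation power of deep residual neural networks through the lens of control. *IEEE Trans. Automat. Control*, 2023.

[5] D. Ruiz-Balet, E. Zuazua. Neural ODE control for classification, approximation, and transport. *SIAM Review*, 2023.

[6] J. Cheng, Q. Li, T. Lin, Z. Shen. Interpolation, approximation, and controllability of deep neural networks. *SIAM J. Control Optim.*, 2025.

[7] J. Cheng, T. Lin, Z. Shen, Q. Li. A unified framework for establishing the universal approximation of transformer-type architectures. *NeurIPS*, 2025.

[8] S. Marcotte, J. Bruna. Universal interpolation for deep residual self-attention networks. arXiv:2610.01981, 2026.

[9] V. Guillemin. Infinite dimensional primitive Lie algebras. *J. Differential Geom.*, 1970.

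[10] J. Tits. *Sur certaines classes d'espaces homogènes de groupes de Lie.* Mém. Acad. Roy. Belgique, 1955.

[11] J. Giblin, V. Markovic. Classification of continuously transitive circle groups. *Geom. Topol.*, 2006.

[12] J. Freitag, R. Jaoui, R. Moosa. When any three solutions are independent. *Invent. Math.*, 2022.

[13] H. Sussmann. Orbits of families of vector fields and integrability of distributions. *Trans. Amer. Math. Soc.*, 1973.

[14] R. Palais. *A global formulation of the Lie theory of transformation groups.* Mem. Amer. Math. Soc., 1957.

[15] S. Sternberg. Local contractions and a theorem of Poincaré. *Amer. J. Math.*, 1957.

[16] F. Loray, J. Rebelo. Minimal, rigid foliations by curves on $\mathbb{CP}^n$. *J. Eur. Math. Soc.*, 2003.

[17] G. Margulis. *Discrete Subgroups of Semisimple Lie Groups.* Springer, 1991.

[18] C. Lobry. Une propriété générique des couples de champs de vecteurs. *Czechoslovak Math. J.*, 1972.

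[19] M. Golubitsky, V. Guillemin. *Stable Mappings and Their Singularities.* Springer, 1973.

[20] T. Nagano. Linear differential systems with singularities and an application to transitive Lie algebras. *J. Math. Soc. Japan*, 1966.

## A Running Example: Normalized Affine Layers

On $S^d\subset\mathbb R^{d+1}$, consider normalized layers with no activation function:
$$
X_{A,c}(x)=(I-xx^\top)(Ax+c).
$$
If $A$ is restricted to be skew-symmetric, these are the Möbius fields. They interpolate three points and not four.

Now allow all $A$. Fix $p$, and let $\mathfrak g_k$ be the space of degree-$k$ leading terms at $p$ of elements of $\operatorname{Lie}(\mathcal F)$, together with zero. These are intrinsically polynomial fields on $T_pS^d$.

In the gnomonic chart, the $X_{A,0}$ are the projective fields $v+Cy+\ell(y)y$, with $\ell$ linear. So $\mathfrak g_0$ and $\mathfrak g_1$ contain all constant and all linear fields, and $y_1y\in\mathfrak g_2$. In the stereographic chart, the Möbius fields include $2y_1y-|y|^2e_1$. Hence $|y|^2e_1\in\mathfrak g_2$.

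Since $[\mathfrak g_1,\mathfrak g_2]\subset\mathfrak g_2$, the space $\mathfrak g_2$ is invariant under $GL^+(d)$. It therefore contains $Q(y)v$ for every positive definite quadratic form $Q$ and every vector $v$. These span all quadratic fields, so the architecture is full at $p$. By Theorem 4.2, it interpolates and approximates universally.

## B Limitations

The layers must be smooth and complete, and both signs of time must be available. In particular, ReLU is not covered. We give no bounds on depth or weights. Second-order fullness is sufficient for approximation, and we do not claim that it is necessary. On noncompact manifolds, we do not know whether the condition on constant maps in Theorem 4.2 follows from the other hypotheses.

## C Proofs

### C.1 Proof of Lemma 2.1

The space $M^{(N)}$ is the complement in $M^N$ of finitely many closed submanifolds of codimension $d\ge2$. It is therefore connected. If evaluation is onto everywhere, then (1) shows that all orbits are open, so there is only one.

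Conversely, a connected immersed submanifold is second countable, so it has measure zero if it has positive codimension. An orbit equal to $M^{(N)}$ therefore has full dimension, and (1) gives surjectivity. ∎

### C.2 Proof of Lemma 3.2

For part 1, let $\xi\in J_S$ and $\eta\in J_T$. Choose representatives $X,Y\in\mathcal L$ as in Definition 3.1, at order $k+1$. The $k$-jet of a bracket is bilinear in the $(k+1)$-jets of its arguments. Thus $[X,Y]$ agrees with $[\xi,\eta]$ to order $k$ at $p$, and has zero $k$-jet on $S\cup T$.

For part 2, define the finite-dimensional spaces
$$
V_{l,k}=\{j^l_pX:\ X\in\mathcal L,\ j^k_qX=0\text{ for all }q\in S\}.
$$
For fixed $l$ they decrease in $k$, so they equal a fixed space $V_l$ for all large $k$. Truncation maps $V_{l+1,k}$ onto $V_{l,k}$, and hence maps $V_{l+1}$ onto $V_l$.

By definition, $\xi\in J_S$ exactly when $j^l_p\xi\in V_l$ for all $l$. Every element of $V_0$ can be lifted successively to such a series. Therefore $J_S(p)=V_0=V_{0,k}$ for large $k$. ∎

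### C.3 Proof of Lemma 3.3

Let $J$ be an ideal of $J_\emptyset$, and put $E=J(p)$. Suppose that $E\ne T_pM$ and $E\not\subset\ker d\pi_p$. For $X,Y\in\mathcal L$ we have
$$
X(p)=0\ \Longrightarrow\ DX(p)E\subset E,\tag{3}
$$
$$
X(p),Y(p)\in E\ \Longrightarrow\ [X,Y](p)\in E.\tag{4}
$$
For (3), use $[j_pX,\xi](p)=-DX(p)\xi(p)$ with $\xi\in J$. For (4), choose $\xi,\eta\in J$ with the same values at $p$ as $X,Y$. Modulo $J$, the bracket $[j_pX,j_pY]$ equals $[j_pX-\xi,\,j_pY-\eta]$, which vanishes at $p$.

*An invariant distribution.* Let $O$ be the $G$-orbit of $(p,E)$ in the Grassmann bundle. If $X(p)=0$, then $\tilde X(p,E)$ is the map $E\to T_pM/E$ induced by $DX(p)$. This map is zero by (3). Also $\mathcal L(p)=T_pM$. By (1), the projection $O\to M$ therefore has invertible differential at $(p,E)$.

A neighborhood of $(p,E)$ in $O$ is thus the graph of a smooth distribution $\mathcal D$ near $p$, with $\mathcal D_p=E$. Every lifted field $\tilde X$ is tangent to this graph, so the local flow of every $X\in\mathcal L$ preserves $\mathcal D$. Each $(x,\mathcal D_x)$ is a $G$-translate of $(p,E)$, and $\mathcal L$ is $G$-invariant. Hence (4) also holds at $(x,\mathcal D_x)$.

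*Involutivity.* Let $\theta$ be a local one-form annihilating $\mathcal D$. By invariance, its Lie derivative $L_X\theta$ annihilates $\mathcal D$ for every $X\in\mathcal L$. Take $X,Y\in\mathcal L$ with $X(x),Y(x)\in\mathcal D_x$. At $x$, (4) gives
$$
X(\theta(Y))=(L_X\theta)(Y)+\theta([X,Y])=0 .
$$
Similarly $Y(\theta(X))=0$ at $x$. It follows that
$$
d\theta(X,Y)=X(\theta(Y))-Y(\theta(X))-\theta([X,Y])=0\quad\text{at }x.
$$
Every vector in $\mathcal D_x$ is the value of a field in $\mathcal L$. So $d\theta$ vanishes on $\mathcal D$, and $\mathcal D$ is involutive.

*Contradiction.* The Frobenius theorem gives a coordinate box $(u,z)$ around $p$ in which $\mathcal D=\operatorname{span}\{\partial_{u_i}\}$. There is at least one $z$-coordinate, since $E\ne T_pM$. Invariance gives $[X,\partial_{u_i}]\in\mathcal D$, so the $z$-components $X^z$ of every $X\in\mathcal L$ are independent of $u$.

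Since $d\pi_p$ does not vanish on $E$, some $p'$ with the same $z$-coordinates as $p$ has $\pi(p')\ne\pi(p)$. Then $(p,p')\in M^{(2)}$, and $X^z(p)=X^z(p')$ for all $X\in\mathcal L$. This contradicts Lemma 2.1. ∎

### C.4 Proof of Theorem 3.4

We first record two standard facts, with proofs. Let $b\in B$.

**Lemma C.1.** *Let $\mathfrak a\subset W_b$ be a transitive subspace. If a subspace $\mathfrak i\subset W_b$ satisfies $[\mathfrak a,\mathfrak i]\subset\mathfrak i$ and $\mathfrak i(b)=0$, then $\mathfrak i=0$. In particular, a formal field that commutes with $\mathfrak a$ and vanishes at $b$ is zero.*

*Proof.* Otherwise, choose a nonzero $\eta\in\mathfrak i$ whose leading homogeneous term $\eta_k$ has the smallest possible degree $k\ge1$. Choose $v$ with $\partial_v\eta_k\ne0$, and $\xi\in\mathfrak a$ with $\xi(b)=v$. Then $[\xi,\eta]\in\mathfrak i$ has leading term $\partial_v\eta_k$, of degree $k-1$. This is a contradiction. For the last assertion, take $\mathfrak i$ to be the span of the field. ∎

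**Lemma C.2.** *If $G$ is transitive on $B$ and $j_b\bar{\mathcal L}$ is finite-dimensional, then $\bar{\mathcal L}$ is finite-dimensional.*

*Proof.* For some $k$, truncation at order $k$ is injective on $j_b\bar{\mathcal L}$. Fix $X\in\pi_*\mathcal F$. Then $j^k_bY\mapsto j^k_b[X,Y]$ is a well-defined linear map $A_X$ on $j^k_b\bar{\mathcal L}$.

For $Y\in\bar{\mathcal L}$, the fields $Y_t=(e^{tX})^*Y$ lie in $\bar{\mathcal L}$ and satisfy $\partial_tY_t=[X,Y_t]$. Thus $y(t)=j^k_bY_t$ solves $y'=A_Xy$. If $y(0)=0$, then $y\equiv0$.

The kernel of $j^k_b$ in $\bar{\mathcal L}$ is therefore $G$-invariant. Its elements vanish at $b$, and so vanish everywhere by transitivity. Hence $j^k_b$ is injective on $\bar{\mathcal L}$. ∎

**Necessity.** Suppose that $\mathfrak h=\operatorname{Lie}(\pi_*\mathcal F)$ is finite-dimensional. Then $(e^{tX})^*$ acts on $\mathfrak h$ as $e^{t\operatorname{ad}X}$ for each $X\in\pi_*\mathcal F$, so $\bar{\mathcal L}=\mathfrak h$. The rank test fails as soon as $Nd>\dim\mathfrak h$. The two-point condition is necessary by definition.

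**Sufficiency.** Fix $p\in M$ and put $b=\pi(p)$. By Lemma C.2, $j_b\bar{\mathcal L}$ is infinite-dimensional.

Choose coordinates with $\pi(y,w)=y$. The $y$-components of fields in $\mathcal L$ do not depend on $w$, so the same holds in $J_\emptyset$. Keeping these components defines a Lie homomorphism $\pi_*:J_\emptyset\to W_b$. Its image $\mathfrak l$ contains $j_b\bar{\mathcal L}$, so $\mathfrak l$ is transitive and infinite-dimensional.

*Step 1: $J_{\{q\}}$ is transitive for every $q\notin Hp$.* Otherwise it is vertical, by Lemma 3.3. Define
$$
\mathcal A=\{X\in\mathcal L:(\pi_*X)(b)=0\},\qquad
\mathcal C=\{X\in\mathcal L:X(q)=0\},\qquad
\mathcal K=\{X\in\mathcal L:j^k_qX=0\},
$$
with $k$ given by Lemma 3.2(2). The space $\mathcal A$ is a subalgebra, and
$$
\mathcal K\subset\mathcal A,\qquad[\mathcal C,\mathcal K]\subset\mathcal K,\qquad\mathcal L=\mathcal A+\mathcal C.\tag{5}
$$
The first relation is verticality. The second holds because bracketing with a field that vanishes at $q$ does not lower the order of vanishing at $q$. For the third, let $X\in\mathcal L$. The two-point rank test gives $X'\in\mathcal L$ with $X'(p)=0$ and $X'(q)=X(q)$. Then $X=X'+(X-X')$ is the required decomposition.

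Put $I_0=\mathcal K$, $I_{n+1}=[\mathcal A,I_n]$ and $I=\sum_nI_n$. Then $I\subset\mathcal A$ and $[\mathcal A,I]\subset I$. We claim that $[\mathcal L,I_n]\subset I$ for all $n$. The case $n=0$ follows from (5). For the inductive step, take $X\in\mathcal L$, $Y\in\mathcal A$ and $Z\in I_n$. Then
$$
[X,[Y,Z]]=[[X,Y],Z]+[Y,[X,Z]]\in I+[\mathcal A,I]\subset I .
$$

So $I$ is an ideal of $\mathcal L$ contained in $\mathcal A$. The space $j_b\pi_*I$ is then an ideal of the transitive algebra $j_b\bar{\mathcal L}$, and it vanishes at $b$. By Lemma C.1 it is zero. Thus $j_b\bar{\mathcal L}$ is a quotient of the finite-dimensional space $\mathcal L/\mathcal K$, a contradiction.

*Step 2: if $J_S$ and $J_T$ are transitive, so is $J_{S\cup T}$.* Otherwise $J_{S\cup T}$ is vertical, by Lemma 3.3. Its projection is an ideal of $\mathfrak l$ that vanishes at $b$, so it is zero by Lemma C.1. By Lemma 3.2(1), the transitive ideals $\mathfrak a=\pi_*J_S$ and $\mathfrak a'=\pi_*J_T$ of $\mathfrak l$ commute.

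By Lemma C.1 applied to $\mathfrak a'$, an element of $\mathfrak a$ is determined by its value at $b$. So $\dim\mathfrak a=d$. By Lemma C.1 applied to $\mathfrak a$, the linear map
$$
\mathfrak l\to T_bB\oplus\operatorname{End}(\mathfrak a),\qquad\xi\mapsto\big(\xi(b),\ \operatorname{ad}\xi|_{\mathfrak a}\big)
$$
is injective. Hence $\dim\mathfrak l\le d+d^2$, a contradiction.

*Step 3: conclusion.* By induction on $|S|$, every $J_S$ is transitive. Given $(p_1,\dots,p_N)\in M^{(N)}$, apply this with $p=p_i$ and $S=\{p_j:j\ne i\}$. We obtain fields in $\mathcal L$ with any prescribed value at $p_i$ that vanish at all the other points. Summing over $i$ verifies the rank test. ∎

### C.5 Proof of Theorem 3.5

Suppose that $\mathcal F$ interpolates three points but does not interpolate universally. We show that it fails on four points and that $B$ is homeomorphic to $S^d$.

By Theorem 3.4, $\mathfrak h=\operatorname{Lie}(\pi_*\mathcal F)$ is finite-dimensional, and so $\bar{\mathcal L}=\mathfrak h$. The remaining claims are classical facts about Lie groups [10], for which we give a direct argument.

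Palais' theorem [14] states that a finite-dimensional Lie algebra generated by complete vector fields integrates to an effective action of a connected Lie group $\Gamma$. This group contains the maps induced by $G$ on $B$, so it is 3-transitive. Fix $b\in B$. The stabilizer $\Gamma_b$ has Lie algebra $\mathfrak s=\{X\in\mathfrak h:X(b)=0\}$.

Suppose first that $\mathfrak s$ is semisimple or zero. By Weyl's complete reducibility theorem, $\mathfrak h=\mathfrak s\oplus\mathfrak m$ with $[\mathfrak s,\mathfrak m]\subset\mathfrak m$. The map $v\mapsto\exp(v)b$ is a chart near $0\in\mathfrak m$. For $\gamma$ in the identity component of $\Gamma_b$,
$$
\gamma\exp(v)b=\exp(\operatorname{Ad}_\gamma v)b .
$$
So the fields in $\mathfrak s$ are linear in this chart. A field in $\mathfrak h$ that vanishes at $0$ and at $v\ne0$ must then vanish at $v/2$. This contradicts the three-point rank test.

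Hence $\mathfrak s$ has a nonzero solvable radical. The last nonzero term of the derived series of this radical is abelian, and is invariant under all automorphisms of $\mathfrak s$. It integrates to a nontrivial connected abelian normal Lie subgroup $A$ of $\Gamma_b$.

The group $\Gamma_b$ acts faithfully and 2-transitively on $B\setminus\{b\}$. It permutes the $A$-orbits, and some orbit contains two points, so $A$ is transitive. A faithful transitive abelian group acts freely. Thus, for fixed $c\ne b$, the map $a\mapsto ac$ is a diffeomorphism $A\to B\setminus\{b\}$. If $\gamma$ fixes both $b$ and $c$, then
$$
\gamma(ac)=(\gamma a\gamma^{-1})c.\tag{6}
$$

Write $A\cong\mathbb R^i\times\mathbb T^j$, and choose $a\in A$ of infinite order. The points $b,c,ac,a^2c$ are distinct. By (6), every element of $\Gamma$ that fixes the first three also fixes the fourth. So $\mathcal F$ does not interpolate four points.

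By (6) and 3-transitivity, all non-identity elements of $A$ are conjugate in $\Gamma$. They all have infinite order, so $j=0$ and $B\setminus\{b\}\cong\mathbb R^d$.

Finally, a small coordinate sphere around $b$ is a compact subset of this $\mathbb R^d$. Its complement is the disjoint union of two open sets: the punctured ball, which is unbounded in $\mathbb R^d$, and the exterior of the ball. Since $d\ge2$, the complement of a large Euclidean ball is connected, so it lies in the punctured ball. The exterior is therefore bounded. Hence $B$ is compact, and it is the one-point compactification of $\mathbb R^d$. ∎

### C.6 Proof of Corollary 3.6

Let $z,z'\in M^{(N)}$. By Theorem 3.5, $gz=z'$ for some $g\in G$. By the orbit theorem, there are fields $Z_i=(g_i)_*X_i$, with $g_i\in G$ and $X_i\in\mathcal F$, whose lifts form a basis at $z'$. The map
$$
\Phi(t)=e^{t_1Z_1}\circ\dots\circ e^{t_kZ_k}\circ g\,(z)
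$$
is a local diffeomorphism at $t=0$, and $\Phi(0)=z'$.

Since $e^{tZ_i}=g_ie^{tX_i}g_i^{-1}$, this map is a finite composition of flows from $\mathcal F$. Replace each flow by $n$ Euler steps. For large $n$, the resulting continuous maps $\Phi_n$ are defined on a small closed ball around $0$, and they converge uniformly there to $\Phi$. By stability of the Brouwer degree, $\Phi_n(t)=z'$ for some $t$ once $n$ is large. ∎

### C.7 Proof of Theorem 4.2

Step 2 uses renormalization by a contraction, a standard tool for groups of local diffeomorphisms; see [16]. Step 4 is a standard argument for strong proximality; see [17, Chapter VI].

*Step 1: all leading terms occur.* Let $P_k$ be the homogeneous polynomial fields of degree $k$ on $T_pM$. Let $\mathfrak g_k\subset P_k$ consist of the degree-$k$ terms of those fields in $\operatorname{Lie}(\mathcal F)$ whose lower-order terms vanish at $p$. Fullness gives $\mathfrak g_k=P_k$ for $k\le2$, and we have $[\mathfrak g_2,\mathfrak g_k]\subset\mathfrak g_{k+1}$.

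We claim that $[P_2,P_k]=P_{k+1}$ for $k\ge2$. Consider $x^\alpha\partial_i$ with $|\alpha|=k+1$. The following cases are exhaustive.

- If $\alpha_j\ge2$ for some $j\ne i$, use $[x_j^2\partial_j,\ x^{\alpha-e_j}\partial_i]=(\alpha_j-1)x^\alpha\partial_i$.
- If $\alpha_j\ge1$ for some $j\ne i$ and $\alpha_i\ne1$, use $[x_ix_j\partial_i,\ x^{\alpha-e_j}\partial_i]=(\alpha_i-1)x^\alpha\partial_i$.
- If $\alpha_j=\alpha_l=1$ with $i,j,l$ distinct, use $[x_jx_l\partial_l,\ x^{\alpha-e_j}\partial_i]=x^\alpha\partial_i$.
- If $\alpha=(k+1)e_i$, choose $j\ne i$ and use $[x_i^2\partial_j,\ x_i^{k-1}x_j\partial_i]=x_i^{k+1}\partial_i-2x_i^kx_j\partial_j$. The last term is covered by the first case.

Hence $\mathfrak g_k=P_k$ for all $k$. In particular, $\operatorname{Lie}(\mathcal F)$ is infinite-dimensional, and Theorem 3.4 gives universal interpolation.

*Step 2: density on a fixed ball.* By fullness and (1), the orbit of a frame at $p$ is open in the frame bundle. Thus $\{Dg(p):g\in G,\ g(p)=p\}$ is an open subgroup of $GL(T_pM)$. It contains the identity component, so some $\kappa\in G$ fixes $p$ and has $D\kappa(p)=\frac12I$.

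Sternberg's theorem [15] states that a smooth local contraction with non-resonant linear part is smoothly conjugate to that linear part. The matrix $\frac12I$ is non-resonant. We may therefore choose a chart centered at $p$, containing the closure of the open unit ball $U$, in which $\kappa(x)=x/2$.

If $Y\in\mathcal L$ has leading term $Y_k\in P_k$, then
$$
2^{n(k-1)}\big((\kappa^n)^*Y\big)(x)=2^{nk}Y(2^{-n}x)\longrightarrow Y_k(x)
$$
uniformly on $\bar U$. By Step 1 and the Weierstrass theorem, $\mathcal L$ is uniformly dense in the continuous vector fields on $\bar U$.

Let $\mathcal V$ be the linear span of the fields $g_*X$, with $g\in G$ and $X\in\mathcal F$. Its closure in $C^\infty_{\rm loc}$ is $G$-invariant. For $Z=g_*X$ we have $e^{tZ}\in G$ and
$$
[Z,Y]=\lim_{t\to0}\frac{(e^{tZ})^*Y-Y}{t}.
$$
So this closure contains $\mathcal L$, and $\mathcal V$ is also uniformly dense on $\bar U$.

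Now let $Z$ be any smooth field with compact support in $U$. Fix $T>0$ and a compact set $K\subset U$. By Grönwall's inequality, if $Y\in\mathcal V$ is close enough to $Z$ on $\bar U$, then its trajectories from $K$ stay in $U$ and remain close to those of $Z$ up to time $T$. Write $Y=\sum_ja_jZ_j$, with each $Z_j$ of the form $g_*X$. The Lie–Trotter products
$$
\big(e^{Ta_1Z_1/n}\circ\dots\circ e^{Ta_lZ_l/n}\big)^n\in G
$$
converge to $e^{TY}$ uniformly on $K$. Thus $e^{TZ}$ is a uniform limit on $K$ of elements of $G$.

*Step 3: compression implies approximation.* Suppose that some $g_1\in G$ satisfies
$$
\nu(U)>1-\varepsilon,\qquad\nu=(g_1)_*\mu.\tag{7}
$$
Put $f_1=f\circ g_1^{-1}$. Take a fine grid with $\nu$-null faces, and slightly shrink those cubes that lie in $U$. This gives finitely many disjoint closed cubes $Q_i\subset U$ of total $\nu$-mass above $1-\varepsilon$, on each of which $f_1$ oscillates by less than $\varepsilon/3$.

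Let $c_i$ be their centers. Choose distinct points $y_i$ at distance less than $\varepsilon/3$ from $f_1(c_i)$. By Step 1, some $g_3\in G$ maps each $c_i$ to $y_i$. Choose open neighborhoods $U_i$ of $c_i$ that $g_3$ maps into the open $\varepsilon/3$-balls around $y_i$.

Take a smooth field $Z$, compactly supported in $U$, with $Z(x)=c_i-x$ on each $Q_i$. For large $T$ we have $e^{TZ}(Q_i)\subset U_i$. By Step 2, some $g_2\in G$ also maps each $Q_i$ into $U_i$. Then $g=g_3g_2g_1$ satisfies (2).

If the constant map $p$ can be approximated, then (7) is attainable for every $\varepsilon$. This proves the noncompact statement, whose other direction is immediate.

*Step 4: compression on compact manifolds.* Let $M$ be compact, and let $\mathcal P$ be the weak closure of $\{g_*\mu:g\in G\}$. It is compact and $G$-invariant. The upper semicontinuous function $\nu\mapsto\nu(\{p\})$ attains a maximum $a$ at some $\nu\in\mathcal P$.

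Suppose that $a<1$. Then $\nu-a\delta_p$ has a support point $q\ne p$. By two-point interpolation, some $h\in G$ fixes $p$ and maps $q$ into $U$. Therefore $(h_*\nu)(U)>a$. The sets $\kappa^n(U)$ shrink to $p$. Every weak limit point of $(\kappa^nh)_*\nu$ thus lies in $\mathcal P$ and gives $\{p\}$ mass at least $(h_*\nu)(U)$. This contradicts the maximality of $a$.

Hence $\delta_p\in\mathcal P$, which gives (7) for every $\varepsilon>0$. ∎

### C.8 Proof of Theorem 5.1

Let $\mathcal O$ be the set of tuples whose generated Lie algebra

- (i) realizes every 2-jet at every point, and
- (ii) evaluates onto $T_pM\oplus T_qM$ for all $p\ne q$.

By Lemma 2.1 and Theorem 4.2, every tuple in $\mathcal O$ has the claimed properties.

*Openness.* Fix a tuple in $\mathcal O$. By compactness, finitely many iterated brackets verify (i). On a neighborhood of the tuple, the same brackets still verify (i) and have uniformly bounded $C^2$ norms. Their jet evaluation maps also have uniformly bounded right inverses.

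Work in finitely many charts, chosen so that any two sufficiently close points lie in a common compact convex coordinate set. For such points $p\ne q$, put $v=(q-p)/|q-p|$. For each coordinate vector $e_i$, choose a combination $Z_i$ of these brackets, with uniformly bounded coefficients, such that
$$
Z_i(p)=0,\qquad DZ_i(p)=e_iv^\top .
$$
Taylor's theorem gives $Z_i(q)/|q-p|=e_i+O(|q-p|)$, with a uniform constant. So there is $\delta>0$, uniform over the neighborhood, such that the $Z_i(q)$ span $T_qM$ whenever $0<\operatorname{dist}(p,q)<\delta$. Together with surjectivity at $p$, this gives (ii) for those pairs.

The pairs at distance at least $\delta$ form a compact set. Finitely many further brackets verify (ii) there, and continue to do so after a small perturbation. Hence $\mathcal O$ is open.

*Density.* We use the transversality method of Lobry [18] and of [3], applied to the first two fields $X,Y$. The multijet transversality theorem [19, Theorem II.4.13] implies the following: for a residual set of smooth maps, the jets at $s$ distinct points avoid any given submanifold of codimension greater than $sd$. It applies to vector fields by embedding $M$ in a Euclidean space and projecting vector-valued maps onto $TM$.

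With $s=1$, a generic pair has no common zero, since $2d>d$. At each point, $X_c=X+cY$ then vanishes for at most one value of $c$. Thus, for any $p\ne q$, some $c\in\{0,1,2\}$ has $X_c(p)\ne0$ and $X_c(q)\ne0$.

Fix $c$. Let $n$ be the dimension of the space of 2-jets of vector fields at a point, and put $R=2n+2d$. Form the $2n\times R$ matrix with columns
$$
\Big(j^2_p\big(\operatorname{ad}_{X_c}^{3l}Y\big),\ j^2_q\big(\operatorname{ad}_{X_c}^{3l}Y\big)\Big),\qquad l=0,\dots,R-1 .
$$
In local trivializations, this is a smooth function of the $3R$-jets of $(X_c,Y)$ at $p$ and $q$.

Where $X_c$ is nonzero at both points, this function is a submersion. Indeed, in flow-box coordinates for $X_c$ we have $\operatorname{ad}_{X_c}^{3l}Y=\partial_1^{3l}Y$. The matrix entries are then distinct partial derivatives of $Y$, which can be varied independently with $X_c$ fixed.

The matrices of rank below $2n$ form finitely many submanifolds, each of codimension at least $R-2n+1>2d$. Apply multijet transversality with $s=2$, for each of the three values of $c$. For a residual set of pairs $(X,Y)$, the brackets then realize arbitrary 2-jets at any two distinct points simultaneously. This implies (i) and (ii), so $\mathcal O$ is dense. ∎

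### C.9 Proof of Corollary 5.2

By Theorem 3.5, it suffices to decide four-point interpolation. For analytic fields, Nagano's theorem [20] identifies the tangent spaces of the orbits with the values of the generated Lie algebra. We may therefore replace $\mathcal L$ by $\operatorname{Lie}(\mathcal F)$ in the rank test.

Work over the ring of polynomials with rational coefficients in the ambient coordinates of four points. Let $\mathcal M_k$ be the module generated by the fourfold lifts of the brackets $[X_1,[X_2,\dots,X_l]]$, with $l\le k$ and $X_i\in\mathcal F$. By Noetherianity, $\mathcal M_{k+1}=\mathcal M_k$ for some $k$. Gröbner bases find such a $k$.

By the Leibniz rule, $\mathcal M_k$ is then stable under bracketing with each lifted generator. It therefore contains the lifts of all iterated brackets. So the brackets of length at most $k$ already give the full rank of $\operatorname{Lie}(\mathcal F)$ at every quadruple.

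The assertion that this rank equals $4d$ at every quadruple of distinct points of $M$ is a first-order sentence over the reals. It is decidable by the Tarski–Seidenberg theorem. ∎
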